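# On the smallest modulus of a violated mod-*k* cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every fractional vertex of a linear relaxation violates a *mod-k cut*, i.e., a Chvátal-Gomory cut with multipliers in $\{0,1/k,\dots,(k-1)/k\}$, for some $k$. We ask how large $k$ has to be. For cuts derived from the standard formulation of the symmetric or asymmetric *Traveling Salesman Problem* (TSP) on a node set $V$, we show that the worst case lies between $\Omega(\sqrt{|V|})$ and $O(\sqrt{|V|\log|V|})$. On the one hand, the primes $p$ for which a given fractional vertex of the subtour polytope violates no mod-$p$ cut add up to $O(|V|)$. On the other hand, for every $K$ there is a fractional vertex on $O(K^2)$ nodes which violates no mod-$k$ cut with $k\le K$. If only tight constraints may be combined, the worst-case modulus grows to $2^{\Theta(|V|)}$, and some fractional vertices have no maximally violated mod-$k$ cut for any $k$. Bounds for set packing, covering and partitioning are also given.

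**Key words.** integer programming – Chvátal-Gomory cuts – traveling salesman problem – geometry of numbers

## 1. Introduction

Cutting-plane methods for *Integer Linear Programming* (ILP) rest on the fact, going back to Gomory [11] and Chvátal [6], that a fractional vertex can always be cut off by combining constraints and rounding. The denominators of Gomory's multipliers can be as large as a basis determinant. Many of the cuts used in combinatorial optimization have very small denominators instead. Comb inequalities for the TSP, for example, are among the $\{0,\frac12\}$-cuts of Caprara and Fischetti [4].

Caprara, Fischetti and Letchford [5] called a cut with common denominator $k$ a mod-$k$ cut. For any given $k$, they showed how to find in polynomial time a mod-$k$ cut violated by the largest conceivable amount, $(k-1)/k$, if there is one, and they specialized the method to the TSP. Letchford [16] treated all moduli at once for *totally tight* cuts, which combine tight constraints only. Aliev and Letchford [1] used the geometry of numbers to choose among such cuts. Gentile, Ventura and Weismantel [9] proved that mod-2 cuts suffice for problems with bounded variables if cuts may be derived from earlier cuts. Subtour vertices with large denominators were constructed by Boyd and Pulleyblank [3] and by Pritchard [17].

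These results do not say which values of $k$ have to be tried. A large denominator is no obstacle in itself, since a cut with a small modulus may use constraints that are not tight. We therefore study the following question, on which we know of no earlier work:

*How large must $K$ be if every fractional vertex is to violate a mod-$k$ cut of the original formulation for some $k\le K$?*

For both the symmetric and the asymmetric TSP, we determine the answer within a factor $O(\sqrt{\log|V|})$. It lies between $\Omega(\sqrt{|V|})$ and $O(\sqrt{|V|\log|V|})$. In particular, no fixed list of moduli suffices, even with exact separation. For totally tight cuts the answer is exponential, and for maximally violated cuts no $K$ is large enough.

The square root arises as follows. We show that a prime $p$ can fail to give a violated cut only if it contributes a factor $2^{\Omega(p)}$ to every basis determinant of the vertex. Some such determinant is $2^{O(|V|)}$, so the failing primes add up to $O(|V|)$. The first step uses a covering radius bound of Regev and Stephens-Davidowitz [18], and it does not yield a polynomial-time algorithm. We do find in polynomial time a violated cut with modulus $O(|V|)$.

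Section 2 proves upper bounds for general ILP's, and Sect. 3 applies them to the TSP. Section 4 constructs a set partitioning system on which all small moduli fail. Section 5 carries this system over to the asymmetric and symmetric TSP. Open questions are collected in Sect. 6.

## 2. Violated mod-*k* cuts for general ILP's

Logarithms are to base 2. We write $e_j$ for a unit vector, $\mathbf 1$ for an all-one vector, $\chi^F$ for the characteristic vector of $F$, and $x(F):=\sum_{j\in F}x_j$.

Let $P:=\{x\in\mathbb R^n:Ax\le b\}$, where $A$ and $b$ are integer and have $m$ rows. An equation counts as two inequalities. Given $k\ge2$ and $\mu\in\{0,\dots,k-1\}^m$ with $\mu^TA\equiv0\pmod k$, the associated *mod-k cut* is $(\mu^TA/k)x\le\lfloor\mu^Tb/k\rfloor$. Equivalently, it reads

$$\mu^T(b-Ax)\ge\theta,\qquad\text{where }\theta:=\mu^Tb\bmod k.\tag{1}$$

The cut is *totally tight* at $x^*\in P$ if $\theta\ne0$ and the left-hand side of (1) vanishes at $x^*$. Its first form is then violated by $\theta/k$. It is *maximally violated* if, in addition, $\theta=k-1$. We say that $k$ *fails* at $x^*$ if $x^*$ violates no mod-$k$ cut at all.

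To exhibit a violated cut we may use any integer vector $\mu$ which is nonnegative on the rows that are not tight. Indeed, reducing $\mu$ modulo $k$ preserves $\theta$ and does not increase the left-hand side of (1) at $x^*$.

Now let $x^*$ be a fractional vertex of $P$, and let $A^=x\le b^=$ be the subsystem tight at $x^*$. Let $\Lambda\subseteq\mathbb Z^n$ be the lattice generated by the rows of $A^=$, and let $\Delta$ be its index in $\mathbb Z^n$. Thus $\Delta$ divides the determinant of any $n$ independent tight rows. For a prime $p$, let $n-r_p$ be the rank of $A^=$ over $GF(p)$. The group $\mathbb Z^n/(\Lambda+p\mathbb Z^n)$ has order $p^{r_p}$, and this order divides $\Delta$. Hence

$$\sum_p r_p\log p\le\log\Delta.\tag{2}$$

We begin with two elementary facts. The first is Gomory's argument [11]. The second is in the spirit of the separation heuristics of Koster, Zymolka and Kutschka [15].

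**Theorem 1.** *Let $x^*$ be a fractional vertex of $P$.*

*(i) Some mod-$\Delta$ cut is totally tight at $x^*$.*

*(ii) If $Ax\le b$ contains the bounds $0\le x\le\mathbf 1$, then for every prime $p$ not dividing $\Delta$ a violated mod-$p$ cut can be found by Gaussian elimination.*

*Proof.* Let $x_j^*$ be fractional. For (i), write $\Delta e_j^T=\mu^TA^=$ with $\mu$ integer. Then $\mu^Tb^==\Delta x^*_j$ is not a multiple of $\Delta$.

For (ii), we have $r_p=0$, so we can solve $\mu^TA^=\equiv e_j^T\pmod p$. If $\mu^Tb^=\not\equiv0$, add $-x_j\le0$ with multiplier 1. The left-hand side of (1) is then $x_j^*<1\le\theta$. Otherwise, use $-\mu$ and add $x_j\le1$ with multiplier 1. The left-hand side is then $1-x_j^*<1=\theta$. □

By Chebyshev's estimates, the least prime not dividing $\Delta$ is $O(\log\Delta)$. This bound cannot be improved in general. For $N:=\operatorname{lcm}(1,\dots,K)$, consider the system $2Nx\le N$, $0\le x\le1$. Its first row vanishes modulo every $k\le K$, so all these moduli fail at $x^*=1/2$, while $\log\Delta=O(K)$.

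Combinatorial systems behave much better. We say that $x^*$ has *width at most* $\omega$, where $\omega\ge1$, if there are nonempty sets $F_1,\dots,F_q\subseteq\{1,\dots,n\}$ such that the vectors $\chi^{F_i}$ lie in $\Lambda$ and span $\mathbb R^n$, and $x^*(F_i)\le\omega$ for all $i$.

To exploit small width we need a result on lattices. The determinant of a lattice is taken in its linear span. Its *covering radius* is the largest Euclidean distance from a point of that span to the lattice. A lattice is *stable* if its determinant is 1 and all its nonzero sublattices have determinant at least 1.

**Theorem 2** ([18], [14]). *There is an absolute constant $C$ such that every stable lattice of rank $d$ has covering radius at most $C\sqrt d$.*

Regev and Stephens-Davidowitz [18, Sect. 6] derived this statement from Bourgain's slicing conjecture, which was later proved by Klartag and Lehec [14].

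Let $(g_s)_{s\in S}$ be a finite family of elements of a finite abelian group $H$. A *relation* is a vector $a\in\mathbb Z^S$ with $\sum_s a_sg_s=0$. It is *short* if it has at most three nonzero entries, all equal to $\pm1$. For $R\subseteq S$, let $L_R$ be the lattice of the relations supported on $R$. It has rank $|R|$ and determinant at most $|H|$. The point of the next theorem is that its bound does not depend on $|S|$.

**Theorem 3.** *Suppose that the short relations span $\mathbb R^S$. Then every $s_0\in S$ belongs to a set $R\subseteq S$ such that $L_R$ is generated by vectors of $\ell_1$-norm at most $6C(4\log|H|+1)$.*

*Proof.* For a lattice $L$ let $\varphi(L):=\log\det L-\operatorname{rank}L$, with $\varphi(\{0\}):=0$. We use two standard facts from the reduction theory of Stuhler [19] and Grayson [12]; see also [18]. First, a lattice has only finitely many sublattices with determinant below a given bound. Second, any two sublattices $L,L'$ of a lattice satisfy $\det(L\cap L')\det(L+L')\le\det L\det L'$, and hence

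$$\varphi(L\cap L')+\varphi(L+L')\le\varphi(L)+\varphi(L').$$

Call $L$ *dense* if $\varphi(L)\le\varphi(L')$ for every sublattice $L'$ of $L$, including $\{0\}$. If $D$ and $L'$ lie in a common lattice and $D$ is dense, the inequality above gives

$$\varphi(L'+D)\le\varphi(L').\tag{3}$$

Dense lattices have the following properties.

(a) *A vector of Euclidean length at most 2 generates a dense lattice.* This is immediate.

(b) *The sum of two dense sublattices $D_1,D_2$ of a lattice is dense.* For $L'\subseteq D_1+D_2$, apply (3) twice.

(c) *A lattice $L$ with a dense sublattice $D$ of the same rank is dense.* For $L'\subseteq L$, the lattice $L'+D$ has finite index in $L$. So $\varphi(L)\le\varphi(L'+D)\le\varphi(L')$.

(d) *A dense lattice $L$ of rank $d$ has covering radius at most $2C\sqrt d$.* We use induction on $d$, the case $d=0$ being trivial. Choose a nonzero sublattice $L_1$ minimizing $\sigma:=(\det L_1)^{1/\operatorname{rank}L_1}$. Then $L_1=L\cap\operatorname{span}L_1$, and $L_1/\sigma$ is stable. Also $\sigma\le2$, because $\varphi(L)\le0$. Let $L_2$ be the projection of $L$ onto the orthogonal complement of $L_1$. The preimage in $L$ of a sublattice $L'\subseteq L_2$ has $\varphi$-value $\varphi(L_1)+\varphi(L')$, so $L_2$ is dense. The squared covering radius of $L$ is at most the sum of those of $L_1$ and $L_2$. Theorem 2 and the inductive hypothesis now give (d).

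Let $R_0\subseteq S$ be a maximal set such that $\varphi\ge0$ on all sublattices of $L_{R_0}$. From $\varphi(L_{R_0})\ge0$ we get $|R_0|\le\log|H|$.

For $s\notin R_0$, let $D_s$ minimize $\varphi$ over the sublattices of $L_{R_0\cup\{s\}}$. Then $D_s$ is dense. By the maximality of $R_0$ we have $\varphi(D_s)<0$, so $D_s\not\subseteq L_{R_0}$. Hence the span of $D_s$ contains a vector $d_s$ whose $s$-th entry is 1.

Define a linear map $\pi$ from $\mathbb R^S$ onto $\mathbb R^{R_0}$ by

$$\pi(a):=a-\sum_{s\notin R_0}a_sd_s.$$

Since the short relations span $\mathbb R^S$, we can choose $|R_0|$ of them whose images form a basis of $\mathbb R^{R_0}$. Let $R$ be the union of their supports, $R_0$ and $\{s_0\}$. Then $|R|\le4\log|H|+1$.

Let $D\subseteq L_R$ be generated by the chosen relations and by the lattices $D_s$ with $s\in R\setminus R_0$. It is dense by (a) and (b). Its span contains the images of the chosen relations, hence $\mathbb R^{R_0}$. It also contains $d_s$ for all $s\in R\setminus R_0$, so it equals $\mathbb R^R$. By (c) and (d), the covering radius of $L_R$ is at most $\rho:=2C\sqrt{|R|}$.

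Finally, take $a\in L_R$. Subdivide the segment from $0$ to $a$ into pieces of length at most $\rho$, and move each division point to a nearest point of $L_R$. This expresses $a$ as a sum of vectors of $L_R$ of length at most $3\rho$. Their $\ell_1$-norm is at most $3\rho\sqrt{|R|}=6C|R|$. □

We can now show that a prime fails only if the tight rows lose much of their rank modulo that prime.

**Theorem 4.** *Let $Ax\le b$ contain the constraints $-x\le0$, and let $x^*$ be a fractional vertex of width at most $\omega$. If a prime $p>\omega$ fails at $x^*$, then*

$$p\le30C\,\omega\,r_p\log p.$$

*Consequently, the primes $p>\omega$ which fail at $x^*$ add up to at most $30C\omega\log\Delta$.*

*Proof.* The system $A^=y\equiv b^=\pmod p$ has an integer solution $y$. Otherwise there would be a vector $\mu$ with $\mu^TA^=\equiv0$ and $\mu^Tb^=\not\equiv0$, giving a totally tight cut. Put $z:=x^*-y$. Then $u^Tz\in p\mathbb Z$ for all $u\in\Lambda$.

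We next observe that

$$c^Tx^*\ge(c^Ty\bmod p)\qquad\text{for every nonnegative }c\in\Lambda+p\mathbb Z^n.\tag{4}$$

To see this, write $c^T\equiv\mu^TA^=$, and use the multipliers $\mu$ on the tight rows and $c$ on the rows $-x\le0$. As $\mu^Tb^=\equiv c^Ty$, inequality (4) is just (1) at $x^*$.

Let $F_1,\dots,F_q$ be as in the definition of width. Let $S$ consist of all nonempty sets contained in some $F_i$, and for each $F\in S$ fix such a set $\hat F=F_i\supseteq F$. Note that $S$ contains all singletons. Let $g_F$ be the class of $\chi^F$ in $H:=\mathbb Z^n/(\Lambda+p\mathbb Z^n)$.

The vectors $e_{F_i}$ are short relations. So are the vectors $e_F-e_{F\setminus\{j\}}-e_{\{j\}}$ for $j\in F\in S$ with $|F|\ge2$. A vector orthogonal to all of them has the form $(u(F))_{F\in S}$, where $u\in\mathbb R^n$ and $u(F_i)=0$ for all $i$. Such a vector is zero. Hence the short relations span $\mathbb R^S$.

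We claim that every relation $a$ with $\omega\|a\|_1<p$ satisfies

$$\sum_{F\in S}a_F\,z(F)\in p\mathbb Z.\tag{5}$$

Define

$$c:=\sum_{a_F>0}a_F\chi^F+\sum_{a_F<0}|a_F|\chi^{\hat F\setminus F},\qquad c':=\sum_{F}|a_F|\chi^{\hat F}-c.$$

Both vectors are nonnegative. Moreover, $c-\sum_Fa_F\chi^F$ and $c+c'$ lie in $\Lambda$, so $c$ and $c'$ lie in $\Lambda+p\mathbb Z^n$. Put $\theta:=c^Ty\bmod p$ and $\theta':=c'^Ty\bmod p$. By (4),

$$0\le\theta+\theta'\le c^Tx^*+c'^Tx^*\le\omega\|a\|_1<p.$$

Since $c+c'\in\Lambda$, the number $(c+c')^Tx^*$ is an integer congruent to $\theta+\theta'$ modulo $p$. It therefore equals $\theta+\theta'$, and (4) forces $c^Tx^*=\theta$. Thus $c^Tz\in p\mathbb Z$, which proves (5).

Now let $x_j^*$, and hence $z_j$, be fractional. If $r_p=0$, then $e_{\{j\}}$ is a relation, and (5) gives a contradiction. So $h:=\log|H|=r_p\log p\ge1$. Apply Theorem 3 with $s_0=\{j\}$. The relation $p\,e_{\{j\}}$ lies in $L_R$, so it is an integer combination of relations of $\ell_1$-norm at most $6C(4h+1)\le30Ch$. If $p>30C\omega h$, all of these satisfy (5). Then so does $p\,e_{\{j\}}$, that is, $pz_j\in p\mathbb Z$, a contradiction.

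The last assertion follows from (2). □

The primes up to $K$ add up to $\Omega(K^2/\log K)$, again by Chebyshev's estimates. This gives

**Corollary 1.** *Under the assumptions of Theorem 4, and for fixed $\omega$, the vertex $x^*$ violates a mod-$p$ cut for some prime $p=O\big(\sqrt{\log\Delta\,\log\log(2\Delta)}\big)$.*

## 3. Upper bounds for the TSP

Let $G=(V,E)$ be a complete graph for the *Symmetric TSP* (STSP), and a complete digraph for the *Asymmetric TSP* (ATSP). For $S\subseteq V$, let $E(S)$ be the set of edges or arcs with both ends in $S$. We write $\delta(S)$ for the edges with exactly one end in $S$, and $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S$.

The *subtour polytope* is defined by the degree equations, the subtour elimination constraints (SEC's) and the nonnegativity constraints:

$$x(\delta(v))=2\ \text{ (STSP)},\qquad x(\delta^+(v))=x(\delta^-(v))=1\ \text{ (ATSP)},\qquad v\in V,\tag{6}$$

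$$x(E(S))\le|S|-1,\qquad S\subsetneq V,\ |S|\ge2,\tag{7}$$

$$-x_e\le0,\qquad e\in E.\tag{8}$$

As in [5], mod-$k$ cuts for the TSP are always those derived from (6)–(8).

**Theorem 5.** *Every fractional vertex $x^*$ of the STSP or ATSP subtour polytope has width at most 2 and satisfies $\Delta\le3^{3|V|/2}$.*

*Proof.* If the SEC on $S$ is tight, then $\Lambda$ contains

$$\chi^{\delta(S)}=\sum_{v\in S}\chi^{\delta(v)}-2\chi^{E(S)}\quad\text{(STSP)},\qquad\chi^{\delta^+(S)}=\sum_{v\in S}\chi^{\delta^+(v)}-\chi^{E(S)}\quad\text{(ATSP)}.$$

These cuts have $x^*$-value 2 and 1, respectively. Together with the sets in (6) and the sets $\{e\}$ with $x^*_e=0$, they span all tight rows over the reals. So the width is at most 2.

By the standard uncrossing argument (see [8] for the STSP and [10] for the ATSP), the tight rows are spanned by the tight rows (8), the rows (6), and the SEC's of a laminar family of tight sets. Choose a basis among these rows which includes all tight rows (8). Delete the latter rows and their columns. A laminar family of sets of size at least 2 has fewer than $|V|$ members, so the remaining square matrix has order at most $3|V|$.

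From the row of each chosen set, subtract the rows of its maximal chosen proper subsets, treating larger sets first. The determinant is unchanged, and every column is now a 0-1 vector with at most three ones. Hadamard's inequality gives the bound on $\Delta$. □

**Theorem 6.** *Let $x^*$ be a fractional vertex of the STSP or ATSP subtour polytope.*

*(i) The primes which fail at $x^*$ add up to $O(|V|)$. In particular, $x^*$ violates a mod-$p$ cut for some prime $p=O(\sqrt{|V|\log|V|})$.*

*(ii) A violated mod-$p$ cut for some prime $p=O(|V|)$ can be found in polynomial time.*

*(iii) Some mod-$k$ cut with $k\le3^{3|V|/2}$ is totally tight at $x^*$.*

*Proof.* Parts (i) and (iii) follow by combining Theorem 5 with Theorem 4, Corollary 1 and Theorem 1(i).

For (ii), the bound $x_e\le1$ is an SEC for the STSP. For the ATSP it is the sum of a degree equation and nonnegativity constraints. So Theorem 1(ii) applies in both cases. The tight SEC's correspond to minimum cuts and can be listed in polynomial time; see [5, Sect. 3]. It then suffices to try the primes in increasing order until $r_p=0$, which happens for some $p=O(\log\Delta)=O(|V|)$. □

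## 4. A set partitioning system on which small moduli fail

In this section we construct a system $Mt=\mathbf 1$, where $M$ is a 0-1 matrix with three ones in each row. Its building block forces two variables to be equal over the reals, but imposes no condition on them modulo a given integer $N\ge2$. We then place so many blocks in series that a violated cut cannot involve all of them.

Using the binary expansion of $N$, fix integers $1=n_0<n_1<\dots<n_r=N$, with $r\le2\log N$, such that for each $i\ge1$ we have $n_i=n_{i'}+n_{i''}$ for some $i',i''<i$.

A *triple* consists of three variables $(\alpha,\beta,\gamma)$ and the equation $\alpha+\beta+\gamma=1$. Given a triple and a further variable $\alpha'$, a *valve* consists of the equations

$$\alpha_i+\beta_i+\gamma=1,\qquad\alpha_i+\beta+\gamma_i=1\qquad(0\le i<r),$$

$$\alpha_i+\beta_{i'}+\gamma_{i''}=1\qquad(1\le i\le r).$$

Here $\alpha_0$ stands for $\alpha'$ and $\alpha_r$ stands for $\alpha$. All other subscripted variables are new, and are called *inner* variables.

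Put $\varepsilon:=\alpha'-\alpha$. By induction on $i$, the valve equations other than the last one are equivalent to

$$\alpha_i=\alpha+n_i\varepsilon,\qquad\beta_i=\beta-n_i\varepsilon,\qquad\gamma_i=\gamma-n_i\varepsilon\qquad(0\le i<r).\tag{9}$$

The last equation then reads $N\varepsilon=0$. Over the reals, the valve thus says that $\alpha'=\alpha$ and that each inner variable is a copy of $\alpha$, $\beta$ or $\gamma$. Modulo $N$, formula (9) solves the valve for every integer $\alpha'$ and all integers $\alpha,\beta,\gamma$ with sum 1.

A *link* from a triple $(\alpha,\beta,\gamma)$ to a triple $(\alpha',\beta',\gamma')$ consists of two valves: the one above, and one for $\beta'$ with the roles of $\alpha$ and $\beta$ exchanged.

For $T\ge2$, the system $\Sigma(N,T)$ is defined as follows. Take disjoint triples $X_0,\dots,X_{T-1}$. If $X_0=(\alpha,\beta,\gamma)$, let $X_T:=(\beta,\gamma,\alpha)$ consist of the same variables in rotated order. For $\ell=1,\dots,T$, add a link from $X_{\ell-1}$ to $X_\ell$. We write the result as $Mt=\mathbf 1$. The matrix $M$ has $O(T\log N)$ ones.

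For any 0-1 matrix $M$, call an affine function *admissible* if it has the form

$$f(t)=c^Tt+\lambda^T(\mathbf 1-Mt),\qquad c,\lambda\text{ integer},\quad c\ge0.\tag{10}$$

Sums of admissible functions are admissible. If every variable occurs in some row, the functions $1$, $t_j$ and $1-t_j$ are admissible.

The proof of part (ii) below averages over integer points which are almost feasible. This device is familiar from lower bounds on the Chvátal rank [7].

**Theorem 7.** *The system $\Sigma(N,T)$ has the following properties.*

*(i) Its only real solution is $t^*=\frac13\mathbf 1$.*

*Moreover, let $k\ge2$ and $0\le\theta<k$, and let $f$ be an admissible function with $f(t)\equiv\theta\pmod k$ for all integer $t$.*

*(ii) If $k$ divides $N$ and $T\ge3k$, then $f(t^*)\ge\theta$.*

*(iii) If $N=3^d$, $f(t^*)=0$ and $\theta\ne0$, then $3^{d+1}$ divides $k$.*

*Proof.* Over the reals, the links force $X_0=X_1=\dots=X_T$. Hence the three entries of $X_0$ are equal, and (i) follows.

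Fix a link $\ell$. We define integer vectors $t^1,t^2,t^3$. In $t^i$, the triples $X_0,\dots,X_{\ell-1}$ equal the $i$-th unit vector. This determines $X_T$, and the triples $X_\ell,\dots,X_{T-1}$ receive the same value as $X_T$. All inner variables are given by (9). Then $Mt^i\equiv\mathbf 1\pmod N$. In every link other than $\ell$, both valves have $\varepsilon=0$. Therefore, outside the inner variables of link $\ell$, the three vectors are 0-1 valued and add up to $\mathbf 1$.

For (ii), write $f$ as in (10), and suppose that $f(t^*)=c^T\mathbf 1/3<\theta$. Then $c$ has fewer than $3k\le T$ nonzero entries. So $c$ vanishes on the inner variables of some link $\ell$. For the corresponding vectors, $c^Tt^i$ is a nonnegative integer, and $c^Tt^i\equiv f(t^i)\equiv\theta\pmod k$. Hence $c^Tt^i\ge\theta$. Summing over $i$ gives $c^T\mathbf 1\ge3\theta$, a contradiction.

For (iii), $f(t^*)=0$ implies $c=0$. Suppose that $k=3^hk'$, with $h\le d$ and $k'$ prime to 3. The system is solved by $t^1$ modulo $3^h$, and by $3^{-1}\mathbf 1$ modulo $k'$. By the Chinese remainder theorem it has a solution $t$ modulo $k$. Then $\theta\equiv f(t)\equiv0\pmod k$, a contradiction. □

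**Corollary 2.** *Consider the relaxations $Mt\le\mathbf 1$, $Mt\ge\mathbf 1$ and $Mt=\mathbf 1$, each with $t\ge0$, where $M$ is a 0-1 matrix with $n$ columns. Every fractional vertex violates a mod-$p$ cut for some prime $p=O(\sqrt n\log n)$. For every $K\ge2$ and each of the three types, there is a fractional vertex with $n=O(K^2)$ at which all $k\le K$ fail.*

*Proof.* All these vertices have width at most 1, and $\Delta\le n^{n/2}$ by Hadamard's inequality. So Corollary 1 gives the upper bound.

For the lower bound, take $\Sigma(N,3K)$ with $N:=\operatorname{lcm}(1,\dots,K)$, for which $\log N=O(K)$. The point $t^*$ is a vertex of all three relaxations. The left-hand side of any cut (1) is admissible, and is congruent to $\theta$ at all integer points. Now apply Theorem 7(ii). □

## 5. Lower bounds for the TSP

Billera and Sarangarajan [2] showed that every 0-1 polytope is affinely equivalent to a face of an ATSP polytope. We need an embedding which works for the linear relaxation, produces a vertex, and controls the slacks of all SEC's. Ours follows the pattern of the classical reductions to the Hamiltonian circuit problem.

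**Theorem 8.** *Let $M$ be a 0-1 matrix with $\nu$ ones such that $Mt=\mathbf 1$ has a unique solution $t^*$, and assume $0<t_j^*<1$ for all $j$. For the ATSP on some set of at most $6\nu$ nodes, and for the STSP on some set of at most $12\nu$ nodes, there is a map $t\mapsto x(t)$ such that:*

*(i) every component of $x(t)$ is one of $0$, $1$, $t_j$ and $1-t_j$;*

*(ii) the slack at $x(t)$ of every inequality of (6)–(8) is an admissible function of $t$;*

*(iii) $x(t^*)$ is a fractional vertex of the subtour polytope.*

*Proof.* The assumptions imply that $M$ has no zero row or column. We first treat the ATSP.

Arrange one *stage* for each row and each column of $M$ in a cycle, with one *backbone* node between any two consecutive stages. A stage which starts at the backbone node $z$ and ends at the backbone node $z'$ consists of weighted paths from $z$ to $z'$, called *routes*.

- The stage of row $i$ has a route $z,g_{ij},h_{ij},z'$ of weight $t_j$ for each $j$ with $M_{ij}=1$. The nodes $g_{ij}$ and $h_{ij}$ are new.
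- Let column $j$ have $\nu_j$ ones, and let $s$ be the even member of $\{\nu_j,\nu_j+1\}$. The stage of this column has new nodes $u_1,\dots,u_s$. It has a forward route $z,u_1,\dots,u_s,z'$ of weight $t_j$, and a backward route $z,u_s,\dots,u_1,z'$ of weight $1-t_j$. For each $i$ with $M_{ij}=1$, a different arc $(v,v')$ of the backward route is replaced by the *detour* $v,h_{ij},g_{ij},v'$.

There are at most $6\nu$ nodes, and the routes are arc-disjoint. Each node outside the backbone lies on exactly two routes, whose weights are $t_j$ and $1-t_j$ for some $j$. Let $x(t)$ give each arc of a route the weight of that route, and all other arcs the value 0. Then (i) holds.

We next check (ii). The slacks of (8) are admissible by (i). Every in-degree and out-degree is either 1 or an entry of $Mt$, so both slacks of each degree equation are admissible. For $\emptyset\ne S\subsetneq V$ we have

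$$|S|-1-x(E(S))=x(\delta^+(S))-1+\sum_{v\in S}\big(1-x(\delta^+(v))\big).\tag{11}$$

It therefore suffices to find some arcs of $\delta^+(S)$ whose values add up to 1 or to an entry of $Mt$. There are three cases.

- If $S$ contains some but not all backbone nodes, then some stage starts in $S$ and ends outside $S$. Take an arc leaving $S$ from each of its routes.
- If $S$ contains no backbone node, take an arc leaving $S$ from each of the two routes through a node of $S$.
- If $S$ contains all backbone nodes, do the same for the two routes through a node outside $S$.

Thus (11) is admissible. This proves (ii), and it shows that $x(t^*)$ lies in the subtour polytope.

For (iii), let $x$ satisfy with equality all constraints which are tight at $x(t^*)$. Then $x$ vanishes outside the routes. Moreover, the two arcs between $g_{ij}$ and $h_{ij}$ have total value 1, because the SEC on this pair is tight. By the degree equations at these two nodes, the three arcs of their row route have a common value, and the three arcs of their detour have the complementary value. We may thus treat each detour as a single arc.

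In the stage of column $j$, give $u_l$ the index $l$. Let the index 0 denote $z$ as a tail and $z'$ as a head, and read indices modulo $s+1$. Let $\xi_l$ and $\eta_l$ be the values of the arcs $(l,l+1)$ and $(l,l-1)$. The degree equations give $\xi_l+\eta_l=1$ and $\xi_l+\eta_{l+2}=1$. As $s+1$ is odd, all $\eta_l$ are equal, and so are all $\xi_l$. Hence $x=x(t)$ for some $t$. The out-degree equations at the start of the row stages give $Mt=\mathbf 1$, so $t=t^*$. This proves (iii).

For the STSP we use the node-splitting transformation of Jonker and Volgenant [13]. Replace each node $v\in V$ by two nodes $v^-$ and $v^+$, joined by an edge of value 1. For $u\ne v$, give the edge $u^+v^-$ the value $x_{uv}(t)$. Give all other edges the value 0. Property (i) holds, and the slacks of (6) and (8) are again admissible.

Let $W$ be a nonempty proper subset of the new node set. Put $S^+:=\{v:v^+\in W\}$, $S^-:=\{v:v^-\in W\}$ and $S:=S^+\cup S^-$. Let $Q$ be the set of arcs with tail in $S^+$ and head in $S^-$. In terms of the ATSP vector $x=x(t)$, the slack of the SEC on $W$ is

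$$|S^+|+|S^-|-1-|S^+\cap S^-|-x(Q)=|S|-1-x(Q).$$

If $S\ne V$, this is (11) plus $x(E(S)\setminus Q)$, which is admissible. If $S=V$, it equals

$$x(E\setminus Q)-1+\sum_{v\in V}\big(1-x(\delta^+(v))\big).$$

Since $W$ is a proper subset, $E\setminus Q$ contains $\delta^+(v)$ or $\delta^-(v)$ for some $v$. So this function is admissible too, and (ii) holds.

Finally, the SEC's on the sets $\{v^-,v^+\}$ and $\{g_{ij}^-,g_{ij}^+,h_{ij}^-,h_{ij}^+\}$ are tight at $t^*$. Together with the degree equations and the tight rows (8), they imply all the equations used above for the ATSP. This proves (iii). □

**Theorem 9.** *For all integers $K,N\ge2$, both the STSP and the ATSP subtour polytope have a fractional vertex on $O(K\log N)$ nodes, with entries in $\{0,\frac13,\frac23,1\}$, at which every modulus $k\le K$ dividing $N$ fails. In particular, there is such a vertex on $O(K^2)$ nodes which violates no mod-$k$ cut with $k\le K$.*

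*Proof.* Apply Theorem 8 to $\Sigma(N,3K)$, and consider a mod-$k$ cut (1). The function $f(t):=\mu^T(b-Ax(t))$ is admissible. For integer $t$ the vector $x(t)$ is integer, so $f(t)\equiv\theta\pmod k$. By Theorem 7(ii) we have $f(t^*)\ge\theta$, that is, $x(t^*)$ satisfies the cut. For the last assertion take $N=\operatorname{lcm}(1,\dots,K)$. □

Thus the smallest modulus of a violated cut can be $\Omega(\sqrt{|V|})$. Taking $N=K=p$ shows that a single prime of order $|V|/\log|V|$ can fail, whereas Theorem 6(i) rules out primes above a constant multiple of $|V|$.

A vertex is the unique optimum for some cost vector, and adding a large constant to all costs enforces the triangle inequality. Hence there are metric instances on $O(K^2)$ nodes whose subtour bound is below the optimal tour length and does not change when all mod-$k$ cuts with $k\le K$ are added.

We finally turn to cuts which use tight constraints only.

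**Theorem 10.** *For every integer $d\ge1$, both subtour polytopes have a fractional vertex on $O(d)$ nodes at which every totally tight mod-$k$ cut has $k\ge3^{d+1}$. At this vertex no mod-$k$ cut is maximally violated, for any $k$.*

*Proof.* Apply Theorem 8 to $\Sigma(3^d,2)$, and define $f$ as in the previous proof. A totally tight cut has $f(t^*)=0$ and $\theta\ne0$. So $3^{d+1}$ divides $k$, by Theorem 7(iii).

A maximally violated cut is totally tight, and it is an integer inequality violated by $(k-1)/k$. Since $3x(t^*)$ is integer, this violation must be a multiple of $1/3$. Hence $k=3$, which has just been excluded. □

Together with Theorem 6(iii), this shows that the worst-case modulus for totally tight cuts is $2^{\Theta(|V|)}$.

## 6. Conclusions

The modulus needed to cut off a fractional subtour vertex depends sharply on what is asked of the cut. Maximal violation may be impossible for every modulus. Total tightness is always possible, but it can require an exponential modulus. If any violated cut is accepted, the worst case lies between $\Omega(\sqrt{|V|})$ and $O(\sqrt{|V|\log|V|})$.

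Three questions remain open. The first is to close the gap of $\sqrt{\log|V|}$ between the last two bounds. The second is whether a violated cut with modulus near $\sqrt{|V|}$ can be found in polynomial time, as our algorithm guarantees only $O(|V|)$. The third concerns cuts derived from earlier cuts, which our lower bounds do not cover: how many rounds of mod-2 cuts can a fractional subtour vertex survive?
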